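# WEAK RECIPROCAL RANDOM INTERACTIONS POLARIZE EVERY CONNECTED SOCIAL NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study geometric opinion dynamics on social networks whose links are active at random times. The interaction matrices are i.i.d., take finitely many values, and occasionally let each link act alone. Suppose that influence is reciprocal on average and that the step size is below a threshold, which depends on the law of the interactions but not on the dimension. We prove that opinions then polarize almost surely on every connected network and in every dimension. The only exceptional initial configurations form an explicit null set from which polarization is impossible. For pairwise exchange, almost sure polarization was known on the complete graph and open on general networks. We also show that neither reciprocity nor small steps can be dropped. In every dimension at least three, removing either one allows a connected network to settle into orthogonal camps, with positive probability, from an open set of initial opinions.

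## 1 INTRODUCTION

Geometric opinion dynamics seeks to explain how a population splits into two camps that disagree on every topic at once. An opinion is a unit vector $u\in\mathbb S^{d-1}$, and on hearing an opinion $v$ it moves to

$$\mathcal N\big(u+\alpha\langle u,v\rangle v\big),\qquad \mathcal N(y)=y/\|y\| \tag{1}$$

(Hązła et al., 2019). When uniformly random pairs of agents interact by this rule, polarization is inevitable in every dimension (Alidou et al., 2024; 2025). Both of these papers leave open what happens when agents interact only along the edges of a network.

Anonymous (2026) studied a synchronous network version with a fixed symmetric weight matrix, and there the picture is different. An alignment energy increases along trajectories, but already on a cycle it has non-polarized local maximizers. That paper asks which structural conditions produce polarization, and what happens under asymmetric and time-varying interactions. Behind both lines of work lies one question: can the structure of a connected network protect it from polarization forever?

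Our first contribution is to show that it cannot, when interactions are random, weak and reciprocal (Theorem 3.1). Assume that the interactions are i.i.d. with finitely many values, that each link sometimes acts alone, and that the mean weights are reversible. For all sufficiently small step sizes, the opinions then polarize almost surely unless they start out exactly split into orthogonal groups. The graph and the dimension are arbitrary. In particular, for small steps the non-polarized maximizers on the cycle do not survive independent link failures. The main tool is a lower bound for the Lyapunov exponent of random matrices near the identity, which needs no positivity or irreducibility (Lemma 3.2).

Our second contribution is to show that the unrestricted statement is false in every dimension $d\ge3$ (Section 4). With non-reciprocal rates, rule (1) fails to polarize on a connected graph with 70 vertices, for all sufficiently small steps (Theorem 4.1). With large steps, even symmetric exchange along uniformly random edges can fail (Theorem 4.2). For moderate steps, no such failure occurs in dimension two or on the complete graph, even without reciprocity (Corollary 3.1).

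### 1.1 Related Work

Hązła et al. (2019) and Gaitonde et al. (2021) proved polarization results for models driven by external signals, including a "party model" on connected graphs in the latter paper. For pure pairwise exchange by rule (1) on the complete graph, Alidou et al. (2024) settled dimension two and Alidou et al. (2025) settled all dimensions, for every $\alpha>0$. Remark 1.9 of the latter paper notes that its proof does not apply to social networks. We keep their overall plan: obtain a logarithmic drift away from orthogonality, make signs consistent, and merge clusters. The new difficulty is that two neighbors of a cluster need not be orthogonal to each other. Their influences can then cancel at first order, and our counterexamples show that the cancellation can win.

Stable twisted states for deterministic consensus on manifolds are studied by Markdahl (2019). Sidorenko & Thunberg (2026) found attracting rotations for linear consensus on spheres over directed graphs. Our traps are instead static states at which every interaction vanishes.

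Using Lyapunov exponents to decide escape from a common fixed point is an established method (Benaïm & Strickler, 2019). Fast-switching limits of the exponent are known for cooperative systems (Benaïm et al., 2023). Our matrices have entries of both signs, and exponents can be discontinuous in general (Kifer, 1982), so we prove the uniform bound that we need.

## 2 GEOMETRIC OPINION DYNAMICS WITH RANDOM INTERACTIONS

### 2.1 Formulation

Let $\Gamma=(V,E)$ be a connected undirected graph on $N\ge2$ agents, and let $d\ge2$. A configuration is $O=(o_i)\in(\mathbb S^{d-1})^N$, and we write $c_{ij}=\langle o_i,o_j\rangle$. The update of Anonymous (2026) is $F(O;W)_i=\mathcal N(o_i+\sum_jw_{ij}c_{ij}o_j)$. We study

$$O^{(k+1)}=F\big(O^{(k)};(1-\eta)I+\eta S_k\big),\qquad 0<\eta\le1, \tag{2}$$

where the $S_k$ are independent copies of a random row-stochastic matrix $S=(s_{ij})$.

**Definition 2.1.** *For adjacent $i,j$, an $(i,j)$-conversation is a nonnegative matrix whose $(i,j)$ entry is positive and whose off-diagonal entries other than $(i,j)$ and $(j,i)$ are zero. We call $S$ a schedule on $\Gamma$ if:*

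- *it takes finitely many values, each with positive probability;*
- *its off-diagonal entries vanish outside $E$;*
- *for every ordered adjacent pair $(i,j)$, one of its values is an $(i,j)$-conversation.*

*The schedule is reciprocal if $W=\mathbb ES$ satisfies $\pi_iw_{ij}=\pi_jw_{ji}$ for some positive vector $\pi$. A word is a finite sequence of values of $S$.*

There are three basic examples.

- **Link failures.** Fix a symmetric stochastic matrix with graph $\Gamma$. At each step, delete each edge independently with a fixed probability in $(0,1)$ and move its weight to the diagonal. This schedule is reciprocal.
- **One-way gossip.** Draw an ordered adjacent pair $(i,j)$, each with positive probability, and replace row $i$ of the identity by row $j$. This is the model of Alidou et al. (2024; 2025) on a graph, with $\alpha=\eta/(2-\eta)$. It is reciprocal if the probabilities are symmetric, or if a random agent listens to a uniform neighbor.
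- **Two-way gossip.** Let $S$ be the transposition matrix of a uniformly random edge. This schedule is reciprocal.

Dividing by the coefficient of $o_i$, one step of (2) becomes

$$o_i'=\mathcal N\Big(\sum_ka_{ik}c_{ik}o_k\Big),\qquad a_{ii}=1,\quad a_{ik}=\frac{\eta s_{ik}}{2-\eta+\eta s_{ii}}\quad(k\ne i). \tag{3}$$

Replacing any $o_i$ by $-o_i$ commutes with (3). The process *polarizes* if it converges to a configuration with all $o_i\in\{v,-v\}$ for some $v$.

### 2.2 Separable Configurations and Deadlocks

A *division* is a partition of $V$ into *blocks* that induce connected subgraphs. An edge is *inner* if it lies within a block and *cut* otherwise. Two blocks are adjacent if an edge joins them. A *cross pair* is any unordered pair of agents lying in two adjacent blocks, whether or not it is an edge. For a fixed division, put

$$x(O)=(c_{ij})_{\{i,j\}\text{ cross}},\qquad |x|=\max|x_{ij}|,\qquad \Delta(O)=\max_{i,k\text{ in one block}}\|o_i-o_k\|.$$

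**Definition 2.2.** *A configuration is separable if $x(O)=0$ for some division with at least two blocks. It is a deadlock for that division if also $\Delta(O)=0$.*

A separable configuration has $c_{ij}=0$ on some edge, so these configurations form a null set. A deadlock $\bar O$ assigns one vector $v_A$ to each block $A$, with adjacent blocks orthogonal. It is fixed by every update.

### 2.3 Linearization at a Deadlock

Fix a deadlock $\bar O$ with inner products $\bar c_{ij}$. Let $M=(m_{ij})$ be a matrix whose off-diagonal entries are supported on $E$. For a cross pair with $i\in A$ and $j\in B$, define

$$\begin{aligned}(H(M)x)_{ij}={}&\sum_{k\in A}m_{ik}(x_{kj}-x_{ij})+\sum_{k\notin A}m_{ik}\bar c_{kj}x_{ik}\\&+\sum_{l\in B}m_{jl}(x_{il}-x_{ij})+\sum_{l\notin B}m_{jl}\bar c_{il}x_{lj}.\end{aligned} \tag{4}$$

**Lemma 2.1 (Evolution of cross correlations).** *Let $\eta\le1/2$, fix a division with at least two blocks, and let $O'$ be the update of $O$ by $S$.*

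1. *We have $x(O')=T(O,S)x(O)$ for a matrix $T(O,S)$ that is continuous in $O$ and satisfies $|y|/8\le|Ty|\le2|y|$ for all $y$.*
2. *At a deadlock, $T=I+\frac\eta2H(S)+O(\eta^2)$, uniformly in the deadlock. If $S$ is an $(i,j)$-conversation, then $T=I+H(M)$ for an $(i,j)$-conversation $M$.*
3. *If $\Delta(O)\le1$, then $\Delta(O')\le\Delta(O)+2|x(O)|$.*

*Proof Sketch.* Every term in the expansion of a new cross correlation contains an old one as a factor. The full proof is in Appendix A. □

In particular, for $\eta\le 1/2$, separable configurations remain separable and never polarize, while non-separable configurations remain non-separable.

The tangent space at $\bar O$ is $U=\prod_i\bar o_i^\perp$. For $u\in U$, a cross pair $\{i,j\}$ and $i\in A$, define

$$\begin{aligned}(\Lambda u)_{ij}&=\langle u_i,\bar o_j\rangle+\langle\bar o_i,u_j\rangle,\\ (\hat H(M)u)_i&=\sum_{k\in A}m_{ik}(u_k-u_i)+\sum_{k\notin A}m_{ik}(\Lambda u)_{ik}\bar o_k.\end{aligned} \tag{5}$$

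Substitution gives $\Lambda\hat H(M)=H(M)\Lambda$. We call $u$ *block-constant* if it is constant on each block, and $x$ block-constant if it is constant on each $A\times B$.

## 3 INEVITABILITY OF POLARIZATION

### 3.1 Instability of Deadlocks

One unstable direction is not enough, because the cross correlations might stay close to a stable invariant subspace. Reciprocity rules this out for the mean dynamics.

**Lemma 3.1 (Invariant subspaces).** *Fix a deadlock. Let $X\ne\{0\}$ be a subspace that, for every ordered adjacent pair $(i,j)$, is invariant under $H(M)$ for some $(i,j)$-conversation $M$.*

1. *There are adjacent blocks $A,B$ and numbers $\alpha_1>0$, $\alpha_2\ge0$ with $\Lambda u^0\in X$, where $u^0$ equals $\alpha_1v_B$ on $A$, $\alpha_2v_A$ on $B$, and zero elsewhere. The vector $\Lambda u^0$ is block-constant and equals $\alpha_1+\alpha_2$ on $A\times B$.*
2. *If the schedule is reciprocal and $X$ is also invariant under $H(W)$, then $H(W)|_X$ has a positive eigenvalue.*

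*Proof Sketch.* A cut conversation followed by inner averaging produces $u^0$. Under reciprocity, $\hat H(W)$ is self-adjoint, and its quadratic form is positive at $u^0$. See Appendix B. □

Growth of the mean does not by itself imply almost sure growth. For an invertible random matrix $T$ with finitely many values and independent copies $T_k$, write $\gamma(T)=\lim_n n^{-1}\mathbb E\log\|T_n\cdots T_1\|$. Write $\operatorname{spr}$ for the spectral radius.

**Lemma 3.2 (Lyapunov exponents near the identity).** *For every $m\in\mathbb N$, $p\in(0,1]$ and $L,\varepsilon>0$, there is $\eta_1>0$ with the following property. Let $0<\eta\le\eta_1$, and let $T$ be a random real $m\times m$ matrix with $\|T-I\|\le L\eta$, each of whose values has probability at least $p$. Then*

$$\gamma(T)\ge\log\operatorname{spr}(\mathbb ET)-\varepsilon\eta. \tag{6}$$

*Proof Sketch.* We construct a quadratic form that grows in expectation. It depends rationally on the noise variance, with bounded degree, so amplifying the noise changes it by a bounded factor. This controls its second moment over long windows, and hence the expected loss in its logarithm. See Appendix C. □

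### 3.2 From Local Escape to Global Polarization

Call the dynamics *repelling* if $\gamma(T(\bar O,S)|_X)>0$ for every division with at least two blocks, every deadlock $\bar O$, and every nonzero subspace $X$ invariant under all values of $T(\bar O,S)$.

**Proposition 3.1 (Polarization criterion).** *Let $S$ be a schedule and $\eta\le1/2$. If the dynamics is repelling, then it polarizes almost surely from every non-separable configuration.*

*Proof Sketch.* Start with singleton blocks. With probability bounded below, the cross correlations grow before the blocks spread out. A bounded word then merges two blocks. See Appendix D. □

**Theorem 3.1 (Polarization on every connected network).** *For every reciprocal schedule on a connected graph, there is $\eta_0>0$ such that the following holds for all $0<\eta\le\eta_0$ and all $d\ge2$. The process (2) polarizes almost surely if $O^{(0)}$ is not separable, and never polarizes if $O^{(0)}$ is separable.*

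*Proof.* We take $\eta_0\le1/2$, so Lemma 2.1 handles separable configurations. Opinions stay in their initial span, so it suffices to treat $d=N$. By Proposition 3.1, we must show that the dynamics is repelling for all small $\eta$.

Suppose not. Then there are $\eta_n\to0$, deadlocks $\bar O_n$, and nonzero invariant subspaces $X_n$ with nonpositive exponent. Pass to a subsequence on which the division and $\dim X_n$ are constant, $\bar O_n\to\bar O$, and orthonormal bases of $X_n$ converge to a basis of a subspace $X$.

By Lemma 2.1, $2(T-I)/\eta_n$ converges to the matrix $H(S)$ at $\bar O$. Hence $X$ is invariant under every value of $H(S)$, and so under $H(W)$. Lemma 3.1 gives an eigenvalue $\lambda>0$ of $H(W)|_X$. Therefore $\operatorname{spr}(\mathbb ET|_{X_n})\ge1+\eta_n\lambda/4$ for large $n$. Lemma 3.2 with $\varepsilon=\lambda/8$ makes the exponent on $X_n$ positive for large $n$, a contradiction. □

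As in Alidou et al. (2024), sign symmetry distinguishes this outcome from consensus. If the initial opinions are independent with even densities, the final split is uniform over the $2^{N-1}$ unordered bipartitions of $V$.

**Corollary 3.1 (Two cases without reciprocity).** *If $d=2$ or $\Gamma$ is complete, then every schedule with $\eta\le1/2$ polarizes almost surely from every non-separable configuration.*

*Proof Sketch.* After sign changes, the matrices $T$ are nonnegative, and the repelling property can be checked directly. See Appendix E. □

## 4 NETWORKS THAT RESIST POLARIZATION

We say that the dynamics has a *trap* if, from every point of some nonempty open set, it converges to a non-polarized configuration with probability at least $1/2$. Almost every point of such a set is non-separable.

Call a deadlock *regular* if $\Lambda$ maps the block-constant vectors of $U$ onto the block-constant cross vectors. Let $U_0$ be the space of block-constant $u$ with $\Lambda u=0$. Differentiating (3) at the deadlock gives

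$$\hat T=I+\hat H(M),\qquad m_{ik}=a_{ik}\Big/\sum_{l\in A}a_{il}\quad(i\in A). \tag{7}$$

This map fixes $U_0$ pointwise, so it acts on $U/U_0$.

**Lemma 4.1 (Trapping criterion).** *Suppose that at a regular deadlock, $\mathbb E\log\|\hat T_n\cdots\hat T_1\|_{U/U_0}<0$ for some $n$, where the value $-\infty$ is allowed. Then the dynamics has a trap, for this step size and all nearby ones.*

*Proof Sketch.* The distance to the manifold of deadlocks decays summably and bounds the total motion. See Appendix F.1. □

**Theorem 4.1 (Reciprocity cannot be dropped).** *There is a one-way gossip schedule on a connected graph with 70 vertices that has a trap for every $d\ge3$ and all sufficiently small $\eta$.*

*Proof Sketch.* A block passes its deviation along a chain of members, each of whom also listens to an outsider. The outsiders' pairwise inner products have negative product, so the deviation returns with its sign reversed. See Appendix F.2. □

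**Theorem 4.2 (Small steps cannot be dropped).** *Let $\Gamma$ be the Cartesian product of the star $K_{1,6}$ and the $j$-dimensional hypercube, with $j$ sufficiently large. For every $d\ge3$, two-way gossip on $\Gamma$ has a trap for all $\eta\le1$ sufficiently close to $1$.*

*Proof Sketch.* At $\eta=1$, inner conversations average exactly to first order. We amplify a deviation differently in each copy of the star, so that the copies sum to zero. See Appendix F.3. □

By Theorem 3.1, the first graph polarizes under uniform rates and small steps, and the second polarizes under the same schedule with small steps. Both constructions use the classical phenomenon that a product of positive definite matrices can reverse a vector (Ballantine, 1968).

## 5 CONCLUSION AND FUTURE WORK

Under a reciprocal schedule with small steps, no connected network prevents polarization from a non-separable start. Non-reciprocal or strong interactions can prevent it, even though each individual influence pulls two opinions toward a common axis.

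Several questions remain. Our threshold $\eta_0$ comes from compactness, and we do not know whether it can be chosen independently of the schedule. We give no bound on the polarization time. We also do not settle one-way gossip with symmetric rates and large steps on general graphs.

## A PROOF OF THE CROSS CORRELATION LEMMA

We use two elementary facts here and in Appendix D.

- The map $\mathcal N$ is 1-Lipschitz on $\{\|y\|\ge1\}$, where it is the projection onto the unit ball.
- If some unit vectors have pairwise inner products at least $\theta>0$, then so do all unit vectors in the cone they generate. Indeed, the coefficients of such a vector sum to at least one.

*Proof of Lemma 2.1.* Put $r_i=\|\sum_ka_{ik}c_{ik}o_k\|$. The vector inside the norm has inner product at least one with $o_i$, and $\sum_ka_{ik}\le4/3$. Hence $1\le r_i\le4/3$. For a cross pair $i<j$ with $i\in A$ and $j\in B$,

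$$c'_{ij}=\frac1{r_ir_j}\sum_{k,l}a_{ik}a_{jl}\,c_{ik}c_{kl}c_{lj}. \tag{8}$$

In each term with $a_{ik}a_{jl}\ne0$, designate one factor: $c_{ik}$ if $k\notin A$, $c_{lj}$ if $k\in A$ and $l\notin B$, and $c_{kl}$ otherwise. The designated factor is a coordinate of $x$. Treating the remaining factors as coefficients defines $T(O,S)$.

The term $(k,l)=(i,j)$ of the sum has coefficient one. The absolute coefficients of all other terms add up to at most $7/9$. Since $1\le r_ir_j\le16/9$, part 1 follows.

At a deadlock, $r_i=\sum_{k\in A}a_{ik}$, and the terms with both $k\notin A$ and $l\notin B$ have coefficient zero. Thus

$$\begin{aligned}(Tx)_{ij}={}&\sum_{k\in A,\,l\in B}\frac{a_{ik}a_{jl}}{r_ir_j}x_{kl}\\&+\sum_{k\notin A}\frac{a_{ik}}{r_i}\bar c_{kj}x_{ik}+\sum_{l\notin B}\frac{a_{jl}}{r_j}\bar c_{il}x_{lj}.\end{aligned} \tag{9}$$

Substituting $a_{ik}=\eta s_{ik}/2+O(\eta^2)$ for $k\ne i$ gives the expansion in part 2. A conversation has inner weights in at most one block, so in that case (9) is exactly $I+H(M)$ with $m_{ik}=a_{ik}/r_i$.

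For part 3, first omit the cut terms from (3). The new opinions of each block then lie in the cone of its old opinions, so their diameter is at most $\Delta$. Restoring the cut terms moves each opinion by at most $|x|$. □

## B PROOF OF THE INVARIANT SUBSPACE LEMMA

*Proof of Lemma 3.1.* Suppose that a coordinate $x_{ij}$ vanishes on all of $X$, and let $\{i,k\}$ be an inner edge. For the given $(i,k)$-conversation, $(H(M)x)_{ij}=m_{ik}(x_{kj}-x_{ij})$. Hence $x_{kj}$ also vanishes on $X$. Blocks are connected and $X\ne\{0\}$, so there must be a cut edge $\{i,j\}$ and an $x\in X$ with $x_{ij}\ne0$.

Let $i\in A$ and $j\in B$, and take the given $(i,j)$-conversation $M$. By (4), $H(M)x=x_{ij}\Lambda g$, where $g_i=m_{ij}v_B$, $g_j=m_{ji}v_A$, and all other entries of $g$ are zero. Thus $g\in\hat X:=\Lambda^{-1}(X)$.

Let $K$ be the sum of $\hat H(M)$ over the given inner conversations. It preserves $\hat X$, and on each block it is the generator of an irreducible Markov chain. As $t\to\infty$, the vector $e^{tK}g$ converges on each block to the stationary average of $g$. The limit $u^0\in\hat X$ has the form claimed in part 1.

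Under reciprocity, (5) gives

$$\begin{aligned}\sum_i\pi_i\langle u'_i,(\hat H(W)u)_i\rangle={}&\sum_{\{i,j\}\text{ cut}}\pi_iw_{ij}(\Lambda u)_{ij}(\Lambda u')_{ij}\\&-\sum_{\{i,j\}\text{ inner}}\pi_iw_{ij}\langle u_i-u_j,u'_i-u'_j\rangle.\end{aligned} \tag{10}$$

So $\hat H(W)$ is self-adjoint for the $\pi$-weighted inner product. It preserves $\hat X$, and its quadratic form is positive at $u^0$. It therefore has an eigenvector $u\in\hat X$ with eigenvalue $\lambda>0$. By (10), $\Lambda u\ne0$. Hence $\Lambda u\in X$ is an eigenvector of $H(W)$ with eigenvalue $\lambda$. □

## C PROOF OF THE LYAPUNOV EXPONENT BOUND

*Proof of Lemma 3.2.* Let $\delta>0$, to be chosen at the end in terms of $m,p,\varepsilon$. Put

$$\bar T=\mathbb ET,\quad D=T-\bar T,\quad\varrho=\operatorname{spr}(\bar T)^2,\quad r=\varrho(1+\delta\eta),\quad z_0=5/p.$$

We take $\eta$ small enough that $\delta\eta\le1$, $r\le2$ and $L\eta\le1/2$.

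**Step 1: A family of quadratic forms.** For $z\in\mathbb C$, define an operator on $m\times m$ matrices by

$$\Phi_z(P)=\bar T^\top P\bar T+z\,\mathbb E[D^\top PD].$$

We have $\operatorname{spr}(\Phi_0)=\varrho$. The operators $(\Phi_0-I)/\eta$ are bounded, and $(\Phi_z-\Phi_0)/\eta=O(\eta)$ for $|z|\le2z_0$. The spectrum is uniformly continuous on bounded sets, so $\operatorname{spr}(\Phi_z)\le\varrho+o(\eta)$, uniformly in $T$ and in these $z$. Thus $\operatorname{spr}(\Phi_z)<r$ for $|z|\le2z_0$ once $\eta$ is small.

Let $\psi^*$ be a left eigenvector of $\bar T$ for an eigenvalue of largest modulus. Let $Q$ be the real symmetric matrix with $y^\top Qy=|\psi^*y|^2$ for real $y$. Then $Q\succeq0$, $Q\ne0$ and $\Phi_0(Q)=\varrho Q$. Define

$$q_z(y)=\sum_{k\ge0}r^{-k}y^\top\Phi_z^k(Q)y=y^\top\big[(I-\Phi_z/r)^{-1}Q\big]y.$$

Each summand is a polynomial in $z$ with nonnegative coefficients. Hence $|q_z|\le q_{|z|}$, and for $0\le z\le z_0$ the forms $q_z$ are positive semidefinite and nondecreasing in $z$. By construction,

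$$q_z(\bar Ty)+z\,\mathbb Eq_z(Dy)=r\big(q_z(y)-y^\top Qy\big). \tag{11}$$

Since $q_1(y)\ge q_0(y)=\frac r{r-\varrho}y^\top Qy$, the case $z=1$ gives

$$\varrho\,q_1(y)\le\mathbb Eq_1(Ty)\le r\,q_1(y). \tag{12}$$

**Step 2: Comparison of the forms.** Fix $y$. By Cramer's rule, $q_z(y)=f(z)/g(z)$, where $g(z)=\det(I-\Phi_z/r)$ and both polynomials have degree at most $m^2$. The polynomial $g$ has no zero in $|z|\le2z_0$. Factoring it gives $|g(z)|\le3^{m^2}|g(z_0)|$ for $|z|=1$. The maximum principle, applied to $z^{m^2}f(1/z)$, gives $|f(z_0)|\le z_0^{m^2}\max_{|z|=1}|f(z)|$. Therefore

$$q_1\le q_{z_0}\le Kq_1,\qquad K=(3z_0)^{m^2}. \tag{13}$$

**Step 3: Second moments.** We use the one-step computation behind the hypercontractive inequality of Bonami (1970). Put $a=q_{z_0}(\bar Ty)$ and $b=\mathbb Eq_{z_0}(Dy)$, so that $q_{z_0}(Dy)\le b/p$. Write $q_{z_0}(Ty)=a+2\zeta+q_{z_0}(Dy)$. The cross term satisfies $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le ab$. Using (11),

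$$\mathbb E\,q_{z_0}(Ty)^2\le a^2+10ab+2b^2/p\le(a+z_0b)^2\le r^2q_{z_0}(y)^2. \tag{14}$$

**Step 4: Downward jumps.** By (12), every value of $T$ satisfies $q_1(Ty)\le(2/p)q_1(y)$. So $T$ acts on the quotient by the null space of $q_1$, with norm at most $\sqrt{2/p}$ for the Euclidean structure $q_1$. Its eigenvalues there are eigenvalues of $T$, and have modulus at least $1/2$. The product of the singular values equals the modulus of the determinant, so

$$q_1(Ty)\ge(p/8)^mq_1(y). \tag{15}$$

**Step 5: Logarithmic growth.** Choose $y$ with $q_1(y)>0$, and put

$$Y_k=\varrho^{-k}q_1(T_k\cdots T_1y),\qquad n=\lceil1/(\delta\eta)\rceil.$$

By (12), $Y$ is a submartingale. By (13) and (14), $\mathbb EY_n^2\le e^4K^2Y_0^2$. By (15), $Y_{k+1}\ge\kappa Y_k$ with $\kappa=(p/8)^m/2$.

Let $G$ be the event that $Y_k>Y_0/2$ for all $k\le n$. Stopping at the first violation or at time $n$ gives

$$Y_0\le Y_0/2+\mathbb E[Y_n1_G]\le Y_0/2+e^2KY_0\,\mathbb P(G)^{1/2}.$$

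Thus $\mathbb P(G)\ge\beta:=(2e^2K)^{-2}$, for every such starting vector $y$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first later time with $Y\le Y_{\tau_j}/2$. The strong Markov property gives $\mathbb P(\tau_j\le n)\le(1-\beta)^j$. So $J=\#\{j\ge1:\tau_j\le n\}$ has mean at most $1/\beta$. Since $Y_n\ge\frac12(\kappa/2)^JY_0$,

$$\mathbb E\log(Y_n/Y_0)\ge-C_0,\qquad C_0=\log2+\beta^{-1}\log(2/\kappa).$$

The constant $C_0$ depends only on $m$ and $p$. Iterating over windows of length $n$ yields $2\gamma(T)\ge\log\varrho-C_0\delta\eta$. Take $\delta=\varepsilon/C_0$. □

## D PROOF OF THE POLARIZATION CRITERION

We use the following theorem of Furstenberg & Kifer (1983).

*Let $T_k$ be i.i.d. invertible linear maps of a nonzero finite-dimensional space, taking finitely many values. There is a proper subspace, invariant under all these values, such that for each $y$ outside it, $n^{-1}\log\|T_n\cdots T_1y\|\to\gamma(T)$ almost surely.*

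*Proof of Proposition 3.1.* Constants may depend on the schedule, $d$ and $\eta$, but not on the configuration.

**Step 1: Contracting an acute set.** Call a connected set of agents *$\theta$-acute* if its pairwise inner products are at least $\theta>0$. We claim that a word of conversations inside the set reduces its diameter below any prescribed $\varepsilon>0$, with length bounded in terms of $\theta$ and $\varepsilon$.

Under updates supported inside the set, its opinions stay in their initial cone. Let $e$ be one of the initial opinions, and put $y_i=o_i/\langle o_i,e\rangle$, so that $1\le\|y_i\|\le1/\theta$. An update replaces $y_i$ by a convex combination of the $y_k$, with weights proportional to $a_{ik}c_{ik}\langle o_k,e\rangle$. All nonzero weights, including that of $y_i$, are bounded below.

List one conversation for each ordered edge in the set, and repeat the list $N$ times. The resulting stochastic matrix has all entries bounded below, so it contracts the diameter of the $y_i$ by a fixed factor. Since $\|o_i-o_k\|\le\|y_i-y_k\|$, the claim follows.

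If all of $V$ is acute, the convex hulls of the $y_i$ are nested, and the contracting word almost surely occurs infinitely often. Hence a configuration that is acute up to signs polarizes almost surely.

**Step 2: Estimates near deadlocks.** We claim that there are $\rho,\sigma>0$ and $n_0$ with the following properties. For every division with at least two blocks, and every $O$ with $\Delta(O)\le\rho$ and $0<|x(O)|\le\rho$:

- (a) some $1\le n\le n_0$ satisfies $\mathbb E\log\big(|x(O^{(n)})|/|x(O)|\big)\ge1$, where $O^{(0)}=O$;
- (b) after some word of length at most $n_0$, all correlations between some two adjacent blocks have the same sign and modulus at least $\sigma|x(O)|$;
- (c) $\Delta\le1$ throughout every word of length at most $n_0$.

Fix a deadlock $\bar O$ and a cross vector $y$ with $|y|=1$. Apply the Furstenberg–Kifer theorem on the smallest invariant subspace containing $y$. The exceptional subspace cannot contain $y$, and the exponent is positive by hypothesis. By bounded convergence, $\mathbb E\log|T_n\cdots T_1y|>1$ for some $n$.

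Next, write $T_\omega$ for the product at $\bar O$ along a word $\omega$. Let $R$ be this product for a word listing one conversation for each ordered inner edge. By (9), $R$ acts on each $A\times B$ as a tensor product of primitive stochastic matrices. So $R^k$ converges to a projection $\Pi$ onto the block-constant vectors.

The subspace $\{y':\Pi T_\omega y'=0\text{ for all words }\omega\}$, where the empty word is included, is invariant. It contains no nonzero block-constant vector. By Lemma 2.1(2) and Lemma 3.1(1), it is zero. Hence $\Pi T_\omega y\ne0$ for some $\omega$. For large $k$, the vector $R^kT_\omega y$ therefore has a strict constant sign on some $A\times B$.

The product of the matrices $T$ along a fixed word depends continuously on the starting configuration. Both strict conclusions thus persist in a neighborhood of $(\bar O,y)$. Finitely many such neighborhoods cover the compact set of these pairs, which gives $n_0$ and $\sigma$. As $\rho\to0$, the compact sets $\{\Delta\le\rho,\ |x|\le\rho\}$ decrease to the set of deadlocks. So (a) and (b) hold for small $\rho$, vacuously if the division has no deadlock. Lemma 2.1 gives (c) once $\rho(1+2^{n_0+1})\le1$. There are finitely many divisions, so the constants can be chosen in common.

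**Step 3: Merging two blocks.** Put $\varepsilon=\rho/(6\cdot4^{n_0})$. Call a configuration *tight* for a division if, after sign changes, $\Delta\le\varepsilon/4$. We claim that there is $p_0>0$ such that a non-separable configuration, tight for a division with at least two blocks, later becomes tight for a division with one block fewer with probability at least $p_0$.

Suppose first that $|x|>\varepsilon$. Correlations between two given blocks differ by at most $2\Delta\le\varepsilon/2$. So for some adjacent pair of blocks, they all have one sign and modulus at least $\varepsilon/2$.

Suppose instead that $0<|x|\le\varepsilon$. Run the process in stages, each of the least length $n$ given by (a). Let $\xi_j$ be the value of $|x|$ after $j$ stages. Let $\tau$ be the first $j$ at which $\xi_j>\varepsilon$ or $\Delta>\rho$.

We have $\xi_{j\wedge\tau}\le2^{n_0}\varepsilon$, and $\log\xi_j$ has drift at least one before $\tau$. Hence $\mathbb E\tau<\infty$. By Jensen's inequality, the conditional mean of $\xi_{j+1}-\xi_j$ is at least $\xi_j$ for $j<\tau$. Telescoping gives

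$$\mathbb E\sum_{j<\tau}\xi_j\le2^{n_0}\varepsilon.$$

By (c) and Lemma 2.1, the stage starting from $\xi_j$ increases $\Delta$ by at most $2^{n_0+1}\xi_j$. The mean of $\Delta$ at the stopping time is therefore at most $3\cdot4^{n_0}\varepsilon=\rho/2$. With probability at least $1/2$, we stop with $\Delta\le\rho$ and $\varepsilon<|x|\le\rho$. The word in (b) then follows with probability bounded below.

In both cases, with probability bounded below, we reach a state with $\Delta\le1$ in which all correlations between two adjacent blocks have one sign and modulus at least $\theta=\min(\sigma,1/2)\varepsilon$. Change signs on one of these blocks if necessary, and unite them. Every block of the new division is $\theta$-acute. By Step 1, a word of bounded length makes the configuration tight. This proves the claim.

**Step 4: Conclusion.** Every configuration is tight for the division into singletons, and non-separability is preserved. By the strong Markov property and Steps 1 and 3, the process polarizes with probability at least $p_0^{N-1}$ from every non-separable state. Thus $\mathbb P(\text{polarization}\mid S_0,\dots,S_k)\ge p_0^{N-1}$ for every $k$. By Lévy's zero–one law, polarization has probability one. □

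## E PROOF OF THE COROLLARY WITHOUT RECIPROCITY

*Proof of Corollary 3.1.* We check that the dynamics is repelling. On a complete graph, distinct blocks of a deadlock are orthogonal. If $d=2$, connectivity puts all block vectors on two orthogonal axes. Changing the sign of a block conjugates $T$ by a diagonal sign matrix, so in both cases we may assume that all $\bar c_{ij}\ge0$.

By (9), $T$ is then entrywise nonnegative, and $T\mathbf 1_{A\times B}\ge\mathbf 1_{A\times B}$ for adjacent blocks. A conversation between $A$ and $B$ makes one coordinate in $A\times B$ strictly larger than one. Inner conversations then spread the increase to all of $A\times B$. So some word satisfies $T_\omega\mathbf 1_{A\times B}\ge(1+c)\mathbf 1_{A\times B}$ with $c>0$. Disjoint occurrences of this word have positive frequency, so $\mathbf 1_{A\times B}$ grows exponentially almost surely.

By Lemma 3.1(1), every nonzero invariant subspace contains a vector $\Lambda u^0\ge\alpha_1\mathbf 1_{A\times B}$. Its exponent is therefore positive, and Proposition 3.1 applies. □

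## F CONSTRUCTION OF THE TRAPS

### F.1 The Trapping Criterion

*Proof of Lemma 4.1.* By regularity, the nearby deadlocks form a smooth manifold with tangent space $U_0$ at $\bar O$. Choose local coordinates $(y,t)$ in which this manifold is $\{y=0\}$, identifying $y$ with an element of $U/U_0$.

Let $P_1,P_2,\dots$ be the linearized products over successive windows of $n$ steps. Choose $\varepsilon>0$ with $\mathbb E\log(\|P_1\|+\varepsilon)<0$. This inequality persists for nearby step sizes.

Every update is smooth and fixes the manifold pointwise. So in a small neighborhood of $\bar O$, window $j$ multiplies $\|y\|$ by at most $\|P_j\|+\varepsilon$, and moves the configuration by at most $C\|y\|$. By the law of large numbers,

$$\Sigma=\sum_{k\ge0}\prod_{j\le k}(\|P_j\|+\varepsilon)<\infty\quad\text{almost surely}.$$

Choose $L$ with $\mathbb P(\Sigma\le L)\ge1/2$. On this event, induction shows that a trajectory starting close enough to $\bar O$ moves by at most $CL\|y_0\|$ in total and never leaves the neighborhood. It converges to a deadlock, which is not polarized. □

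### F.2 A Trap with Non-Reciprocal Rates

*Proof of Theorem 4.1.* We first take $d=3$.

**Step 1: The deadlock.** Take five *hubs* $h\in\mathbb Z_5$ and five *leaves* $h^*$, with opinions

$$v_h=\mathcal N\Big(\cos\tfrac{4\pi h}5,\ \sin\tfrac{4\pi h}5,\ \sqrt{\cos\tfrac\pi5}\Big),\qquad v_{h^*}=\mathcal N(v_{h+1}-v_{h-1}).$$

The three *partners* of $h$ are $h-1$, $h+1$ and $h^*$. Their opinions are orthogonal to $v_h$. We have $g:=\langle v_{h-1},v_{h+1}\rangle\in(0,1)$. The three pairwise inner products of the partners have product $-\chi$, where $\chi=g(1-g)/2>0$.

There are ten unordered hub–partner pairs. Let $\Lambda_1:\prod_hv_h^\perp\to\mathbb R^{10}$ be given by the formula for $\Lambda$ on these pairs, with the leaves held fixed. Its adjoint is $(\Lambda_1^\top\xi)_h=\sum_b\xi_{hb}v_b$, summed over the partners of $h$.

If $\Lambda_1^\top\xi=0$, then $\xi_{h,h-1}=-\xi_{h,h+1}$ for every $h$. The cycle is odd, so these entries vanish, and then so do the $\xi_{hh^*}$. Hence $\Lambda_1$ is onto and $\Lambda_1\Lambda_1^\top$ is positive definite.

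**Step 2: The network.** Fix $\beta\in(0,1)$ and $\delta>0$. For each hub $h$ and each partner $b$, let $b',b''$ be the other two partners, and put $(b_1,b_2,b_3,b_4)=(b,b',b'',b)$. Add a chain of four *relays* with opinion $v_h$, and the following weights:

- relay $\ell$ listens to relay $\ell-1$ with weight $1$, where relay $0$ means the hub;
- relay $\ell$ listens to $b_\ell$ with weight $\beta$;
- the hub listens to relay $4$ with weight $\delta$.

Call this weight matrix $M$. Its underlying undirected graph is connected and has $10+60=70$ vertices. Each hub forms a block with its twelve relays, and each leaf is a singleton block. This gives a deadlock, which is regular because $\Lambda_1$ is onto.

**Step 3: Stability of the mean flow.** As coordinates on $U/U_0$, use the ten numbers $\xi_{hb}=(\Lambda u)_{hb}$ and the relay offsets $z_\ell=u_\ell-u_h$, with $z_0=0$. Let $f_h$ be the sum of $z_4$ over the three chains of $h$. The flow $\dot u=\hat H(M)u$ becomes

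$$\dot z_\ell=z_{\ell-1}-z_\ell+\beta\big(\xi_{hb_\ell}+\langle z_\ell,v_{b_\ell}\rangle\big)v_{b_\ell}-\delta f_h,\qquad\dot\xi=\delta\Lambda_1f. \tag{16}$$

Its matrix has the form

$$\begin{pmatrix}M_1+\delta M_0&M_2\\ \delta M_3&0\end{pmatrix}.$$

Here $M_1$ is block triangular, with eigenvalues $-1$ and $-(1-\beta)$. As $\delta\to0$, all but ten eigenvalues of the full matrix converge to those of $M_1$. Taking a Schur complement shows that the other ten are $\delta(\mu+o(1))$, where $\mu$ ranges over the eigenvalues of $-M_3M_1^{-1}M_2$.

To compute this last matrix, solve $M_1z+M_2\xi=0$. With $\kappa=\beta/(1-\beta)$, the solution satisfies

$$z_\ell=z_{\ell-1}+\kappa\big(\xi_{hb_\ell}+\langle z_{\ell-1},v_{b_\ell}\rangle\big)v_{b_\ell}.$$

As $\kappa\to\infty$, four iterations give $z_4=-\chi\kappa^4\xi_{hb}v_b+O(\kappa^3\|\xi\|)$. Therefore

$$-M_3M_1^{-1}M_2=-\chi\kappa^4\Lambda_1\Lambda_1^\top+O(\kappa^3).$$

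Fix $\beta$ close to one, and then $\delta$ small. All eigenvalues of $\hat H(M)$ on $U/U_0$ now have negative real part. This remains true after we give each missing reverse arc a sufficiently small positive weight.

For $d>3$, the additional coordinates decouple. They follow the generator of an irreducible Markov chain on each block, which is stable modulo block-constant vectors. So the same weights work for every $d\ge3$.

**Step 4: The random process.** Draw ordered pairs with probabilities proportional to these weights. Then $\mathbb E\hat H(S)$ is a positive multiple of $\hat H(M)$. Choose an inner product on $U/U_0$ with $\langle y,\mathbb E\hat H(S)y\rangle\le-c\|y\|^2$ for some $c>0$. By (7), $\hat T=I+\frac\eta2\hat H(S)+O(\eta^2)$, so

$$\mathbb E\|\hat Ty\|^2\le\big(1-c\eta+O(\eta^2)\big)\|y\|^2.$$

For small $\eta$, it follows that $\mathbb E\|\hat T_n\cdots\hat T_1\|_{U/U_0}^2\to0$. Jensen's inequality and Lemma 4.1 finish the proof. □

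### F.3 A Trap with Large Symmetric Steps

*Proof of Theorem 4.2.* **Step 1: Reduction to a matrix identity.** Label the agents $(b,t)$, where $b\in\{0,\dots,6\}$, the center of the star is $0$, and $t\in\{0,1\}^j$. The blocks are the seven copies of the cube. Give them the opinions

$$v_0=(0,0,1),\qquad v_b=\big(\cos\tfrac{2\pi b}3,\ \sin\tfrac{2\pi b}3,\ 0\big)\quad(1\le b\le6),$$

padded with zeros if $d>3$. This deadlock is regular, since moving leaf block $b$ toward $v_0$ changes only its own cross correlations.

Let $G$ be the Gram matrix of $v_1,\dots,v_6$, and put $C=I+G$ and $R_b=Ce_be_b^\top$. Since $G^2=3G$,

$$4I-5C+C^2=0. \tag{17}$$

Take $\eta=1$, and define $\xi^t\in\mathbb R^6$ by $\xi^t_b=(\Lambda u)_{(0,t),(b,t)}$. By (7), a conversation on star edge $b$ in layer $t$ maps $\xi^t$ to $(I+R_b)\xi^t$ and leaves the other layers unchanged. An inner conversation replaces two tangent vectors by their average. Treating the cube directions in turn therefore averages each block exactly.

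Let $\mathcal G$ be the monoid generated by the matrices $I+R_b$. Consider a word that averages the blocks, applies some $g_t\in\mathcal G$ in each layer $t$, and averages again. If $\sum_tg_t=0$, this word maps $U$ into $U_0$. The expectation in Lemma 4.1 is then $-\infty$, and the theorem follows. It remains to find $2^j$ elements of $\mathcal G$, with repetitions allowed, whose sum is zero.

**Step 2: An integer relation.** The matrix $C=\sum_b\big((I+R_b)-I\big)$ is an integer combination of elements of $\mathcal G$ with coefficient sum zero. So is $C^2$. Hence (17) gives a finite set $\mathcal G_0\subset\mathcal G$ and integers $m_g$, zero outside $\mathcal G_0$, with

$$\sum_gm_gg=0,\qquad\sum_gm_g=4.$$

**Step 3: A positive relation.** Since $R_b^2=2R_b$, we have $(I+R_b)^k=I+\frac12(3^k-1)R_b$. So the closure of the convex cone generated by $\mathcal G$ contains every product of the $R_b$.

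The matrix $C$ is invertible and has no zero entry. Hence the products $R_aR_b=C_{ab}\,Ce_ae_b^\top$ form a basis of $\mathbb R^{6\times6}$. With indices modulo six,

$$R_bR_{b+1}R_{b+2}R_b=-\tfrac18R_b,$$

so the closure also contains their negatives. A dense convex subset of a finite-dimensional space is the whole space. Thus the cone itself is $\mathbb R^{6\times6}$.

In particular, $-\sum_{g\in\mathcal G_0}g$ is a finite nonnegative combination of elements of $\mathcal G$. All these matrices are rational, so the coefficients can be chosen rational. Clearing denominators gives a relation $\sum_gn_gg=0$ with nonnegative integers $n_g$ that are positive on $\mathcal G_0$. We may assume that $n_*=\sum_gn_g$ is divisible by four.

**Step 4: Combining the relations.** Write $2^j=qn_*+4s$ with integers $q$ and $0\le s<n_*/4$. For large $j$, all the integers $qn_g+sm_g$ are nonnegative. They sum to $2^j$, and $\sum_g(qn_g+sm_g)g=0$. These are the required multiplicities. □
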